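# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SUBGRADIENT-LIKE EXTRAGRADIENT METHOD WITH FEASIBLE EXTRAPOLATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Ceng, Rehman, Ghosh, Yao and Zhao for a bilevel split pseudomonotone variational inequality with fixed-point constraints in $p$-uniformly convex, uniformly smooth Banach spaces. The proof uses one descent inequality and one subsequence. We make explicit two assumptions that the original proof uses tacitly. The extrapolated points must be feasible (eventually suffices), and the lower-level operator must be pseudomonotone on the whole space and continuous, as a map on that space, at feasible points. Counterexamples show that the theorem is false without either assumption. With them, the boundedness hypothesis and several other hypotheses can be removed.

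**Keywords and Phrases:** Subgradient-like extragradient method, pseudomonotone variational inequality, Bregman relatively nonexpansive mapping, Bregman projection, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $F:E\to E^*$. The variational inequality problem (VIP) asks for $z\in C$ with $\langle Fz,v-z\rangle\ge0$ for all $v\in C$. Its solution set is denoted by $\mathrm{VI}(C,F)$.

Many methods for the VIP descend from Korpelevich's extragradient method [12]. Solodov and Svaiter [16] and He [11] used a line search to construct a half-space containing the solutions. Eskandani et al. [7] combined a Bregman version of this construction with Halpern's anchoring [10], in order to solve a VIP together with a fixed-point problem. Split VIPs, in which a linear image of the solution must solve a second problem, were introduced by Censor et al. [5].

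Recently, Ceng et al. [4] brought these features together in a $p$-uniformly convex, uniformly smooth space. Given mappings $S_1,\dots,S_N:C\to C$, a bounded linear operator $\mathcal T$ from $E$ to a Hilbert space $H$, and $S:H\to H$, they consider

$$\Xi=\Big\{z\in\mathrm{VI}(C,F)\cap\bigcap_{i=1}^N\mathrm{Fix}(S_i):\ \mathcal Tz\in\mathrm{Fix}(S)\Big\}.$$

The upper-level problem is to find the Bregman projection $\Pi_\Xi u$ of a given $u\in E$. Their main result [4, Theorem 3.1] states that the iterates of Algorithm 3.1 below converge strongly to $\Pi_\Xi u$ if and only if they are bounded. Its proof relies on two assumptions that the statement does not make explicit.

**(a)** The extrapolated points $g_n$ belong to $C$. This is used in [4, Lemma 3.1], where $g_n$ is substituted into the inequality characterizing a projection onto $C$.

**(b)** $F$ is pseudomonotone on $E$, and is continuous as a map on $E$ at each point of $C$. Both properties are used in and after [4, (3.9)], where $F$ is evaluated at points that need not lie in $C$.

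We prove the theorem under (a) and (b), with (a) required only for large $n$. Neither assumption can be dropped. In particular, the printed statement is false if read without (a).

The proof in [4] draws on seven quoted lemmas and four further ones. It then treats two cases, using the lemmas of Xu [18] and Maingé [13]. In the second case the residuals are estimated at isolated indices, although the cyclic use of the $S_i$ requires $N$ consecutive indices and the inertial term requires the preceding one.

Our proof rests on two observations. First, the three-point identity alone gives a descent inequality containing every residual. No gauge of uniform convexity, conjugate functional or error bound is needed. Second, we work at indices where the Bregman distance to $\Pi_\Xi u$ approaches its *upper limit*. This distance increases by at most $o(1)$ per step, so it approaches the same limit at the preceding indices, and the residuals tend to zero there too. This handles the cyclic rule and the inertia together, with no division into cases.

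Our choice of indices is a variant of Maingé's, whose argument was also put in abstract form by Saejung and Yotkaew [14]. Aoyama et al. [1, Theorem 4.1] proved a general Halpern theorem in Banach spaces, but it has no inertia, and cyclic families need not satisfy its condition (Z). Blocks of preceding residuals appear in Hilbert-space work on the hybrid steepest descent method; see Gibali et al. [9, Theorem 2.17] and Cegielski [3]. Lemma 3.1 condenses the line-search analysis of [16, 11, 7, 4], and Lemma 3.2 is Vuong's perturbation argument [17] in the form used in [4]. None of these results is assumed here.

Section 2 contains the tools, and Section 3 the proof. Section 4 gives the counterexamples, which play no part in the proof. Section 5 concludes.

## 2. Preliminaries

Throughout, $E$ is $p$-uniformly convex ($p\ge2$) and uniformly smooth, and hence reflexive. Let $J$ be the gradient of $\|\cdot\|^p/p$. It is a bijection from $E$ onto $E^*$, it is uniformly continuous on bounded sets, and $\|Jx\|=\|x\|^{p-1}$. The Bregman distance

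$$D(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle Jy,x-y\rangle$$

is weakly lower semicontinuous in $x$. There is $c>0$ such that (see [15])

$$c\|x-y\|^p\le D(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.1}$$

Expanding the definition gives the three-point identity of [6]:

$$D(z,a)=D(z,x)+D(x,a)+\langle Jx-Ja,z-x\rangle. \tag{2.2}$$

For a nonempty closed convex set $K$, the Bregman projection $x=\Pi_Ka$ is the unique minimizer of $D(\cdot,a)$ on $K$. It satisfies (see [2])

$$\langle Jx-Ja,z-x\rangle\ge0\qquad\forall z\in K. \tag{2.3}$$

A mapping $T:C\to C$ with a fixed point is *Bregman relatively nonexpansive* if it has the following two properties:

- $D(z,Tv)\le D(z,v)$ for all $z\in\mathrm{Fix}(T)$ and $v\in C$;
- if $v_k\in C$, $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$, then $Tv=v$.

The mapping $F$ is *pseudomonotone* on a set if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y$ in that set. For $F$ continuous on $C$ and $z\in C$, we have Minty's implication

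$$\langle Fv,v-z\rangle\ge0\ \ \forall v\in C\quad\Longrightarrow\quad z\in\mathrm{VI}(C,F). \tag{2.4}$$

To see it, replace $v$ by $z+s(v-z)$, divide by $s$, and let $s\downarrow0$.

The following inequality is familiar from mirror descent; compare [8].

**Lemma 2.1.** *Let $K$ be nonempty, closed and convex, let $\theta\in[0,1]$, and let $x=\Pi_KJ^{-1}(\theta Ja+(1-\theta)Jb)$. Then, for all $z\in K$,*

$$D(z,x)\le\theta\,[D(z,a)-D(x,a)]+(1-\theta)\,[D(z,b)-D(x,b)].$$

*Proof.* By (2.2), the right side equals $D(z,x)+\langle Jx-\theta Ja-(1-\theta)Jb,z-x\rangle$. The last term is nonnegative by (2.3). ∎

**Lemma 2.2.** *Let $\{a_n\}$ be a bounded real sequence with $L=\limsup_na_n$. Let $\alpha_n>0$ and $\sum_n\alpha_n=\infty$. Then there are indices $n_k\ge k$ such that*

$$a_{n_k+1}\to L\qquad\text{and}\qquad a_{n_k}-a_{n_k+1}\le\alpha_{n_k}/k.$$

*Proof.* Given $k$, choose $m>k$ with $a_m>L-1/k$ and $a_k-a_m\le\frac1k\sum_{n=k}^{m-1}\alpha_n$. By telescoping, $a_n-a_{n+1}\le\alpha_n/k$ for some $n\in[k,m)$. Let $n_k$ be the last such index. Then $a_{n_k+1}\ge\dots\ge a_m>L-1/k$. ∎

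## 3. Main results

Put $G=\mathcal T^*(I-S)\mathcal T:E\to E^*$. We assume the following conditions.

**(C1)** $S$ is $\tau$-demimetric for some $\tau<1$, that is, $\langle v-Sv,v-y\rangle\ge\frac{1-\tau}2\|v-Sv\|^2$ for $v\in H$ and $y\in\mathrm{Fix}(S)$. Moreover, $I-S$ is demiclosed at zero: $v_k\rightharpoonup v$ and $v_k-Sv_k\to0$ imply $Sv=v$.

**(C2)** $S_1,\dots,S_N$ are Bregman relatively nonexpansive, and $S_{n+N}:=S_n$ for $n\ge1$.

**(C3)** $G$ is uniformly continuous on $C$.

**(C4)** $F$ satisfies (b) and is uniformly continuous on $C$. Moreover, $\|Fv\|\le\liminf_k\|Fv_k\|$ whenever $v_k\in C$ and $v_k\rightharpoonup v$.

**(C5)** $\Xi\ne\emptyset$.

Every $z\in\Xi$ satisfies, for all $v\in C$ and all $i$,

$$\langle Fv,v-z\rangle\ge0,\qquad\langle Gv,v-z\rangle\ge\tfrac{1-\tau}2\|(I-S)\mathcal Tv\|^2,\qquad D(z,S_iv)\le D(z,v). \tag{3.1}$$

Conversely, a point $z\in C$ with these properties lies in $\Xi$: use (2.4) for the first inequality, and take $v=z$ in the others. Each inequality is affine in $z$, so $\Xi$ is closed and convex. Hence $\hat u:=\Pi_\Xi u$ exists.

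The algorithm applies the same construction to $G$ and to $F$. Fix $\mu>0$, $\lambda\in(0,1/\mu)$ and $l\in(0,1)$. For an operator $A$ and a point $x$, put $y=\Pi_CJ^{-1}(Jx-\lambda Ax)$. Let $\sigma$ be the largest number in $\{1,l,l^2,\dots\}$ such that

$$\langle Ax-A(x-\sigma(x-y)),x-y\rangle\le\tfrac\mu2D(x,y). \tag{3.2}$$

With $t=x-\sigma(x-y)$, define

$$K_A(x)=\big\{v\in C:\ \langle At,v-x\rangle+\tfrac\sigma{2\lambda}D(x,y)\le0\big\}.$$

**Algorithm 3.1** (See [4]).

**Initialization:** Choose $x_0,x_1\in C$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\epsilon_n\ge0$ with

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_n\beta_n(1-\beta_n)>0,\qquad\sup_n\epsilon_n/\alpha_n<\infty.$$

**Iterative steps:** For $n\ge1$, compute the following.

**Step 1.** $g_n=J^{-1}\big(Jx_n+(1-\gamma_n)\epsilon_n[J(2x_n-x_{n-1})-Jx_n]\big)$.

**Step 2.** $w_n=\Pi_{K_G(g_n)}g_n$.

**Step 3.** $z_n=\Pi_{K_F(w_n)}w_n$.

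**Step 4.** $v_n=J^{-1}(\beta_nJw_n+(1-\beta_n)JS_nz_n)$ and $x_{n+1}=\Pi_CJ^{-1}(\alpha_nJu+(1-\alpha_n)Jv_n)$.

This is the iteration of [4] with the auxiliary point $u_n$ eliminated. The sets $K_n$ and $C_n$ there are $K_G(g_n)$ and $K_F(w_n)$. We write

$$d_n=\|J(2x_n-x_{n-1})-Jx_n\|.$$

Assumption (a) is automatic when $C=E$. It can always be enforced by taking $\epsilon_n=0$ whenever Step 1 would leave $C$.

**Lemma 3.1.** *Let $A:C\to E^*$ be uniformly continuous.*

(i) *For $x\in C$, the search (3.2) terminates. The set $K_A(x)$ contains every $z\in C$ such that $\langle Av,v-z\rangle\ge0$ for all $v\in C$.*

(ii) *If $\{\xi_k\}\subset C$ is bounded, $\xi_k'\in K_A(\xi_k)$ and $\xi_k'-\xi_k\to0$, then*

$$\liminf_k\langle A\xi_k,v-\xi_k\rangle\ge0\qquad\forall v\in C. \tag{3.3}$$

*Proof.* (i) If $y=x$, then $\sigma=1$ is accepted. Otherwise the right side of (3.2) is positive, while the left side tends to zero with $\sigma$. So the search terminates. By (2.3) and (2.1),

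$$\lambda\langle Ax,x-y\rangle\ge\langle Jx-Jy,x-y\rangle\ge D(x,y)\ge c\|x-y\|^p. \tag{3.4}$$

Since $t\in C$ and $\mu<1/\lambda$, (3.2) and (3.4) give

$$\langle At,x-z\rangle\ge\langle At,x-t\rangle=\sigma\langle At,x-y\rangle\ge\sigma\big(\tfrac1\lambda-\tfrac\mu2\big)D(x,y)\ge\tfrac\sigma{2\lambda}D(x,y).$$

(ii) Let $y_k,\sigma_k,t_k$ correspond to $x=\xi_k$. The map $A$ is bounded on bounded subsets of $C$, because a segment of bounded length splits into boundedly many pieces on which $A$ varies by at most one. Thus $\{y_k\}$ is bounded by (3.4), and so is $\{At_k\}$. Hence

$$\sigma_kD(\xi_k,y_k)\le2\lambda\langle At_k,\xi_k-\xi_k'\rangle\to0.$$

By (2.1) and $\sigma_k^p\le\sigma_k$, it follows that $\sigma_k\|\xi_k-y_k\|\to0$.

Along the indices with $\sigma_k=1$, we already have $D(\xi_k,y_k)\to0$. At the other indices $\sigma_k/l$ was rejected, so uniform continuity gives

$$\tfrac\mu2D(\xi_k,y_k)<\big\|A\xi_k-A\big(\xi_k-\tfrac{\sigma_k}l(\xi_k-y_k)\big)\big\|\,\|\xi_k-y_k\|\to0.$$

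Therefore $\xi_k-y_k\to0$. Finally, (2.3) gives $\lambda\langle A\xi_k,v-y_k\rangle\ge\langle J\xi_k-Jy_k,v-y_k\rangle\to0$, which proves (3.3). ∎

By (3.1) and Lemma 3.1(i), every iteration with $g_n\in C$ is well defined and satisfies $\hat u\in K_G(g_n)\cap K_F(w_n)$.

**Lemma 3.2.** *If $\xi_k\in C$, $\xi_k\rightharpoonup z$ and (3.3) holds for $A=F$, then $z\in\mathrm{VI}(C,F)$.*

*Proof.* We have $z\in C$, and we may assume $Fz\ne0$. Then $\liminf_k\|F\xi_k\|>0$ by (C4). So for large $k$ there are uniformly bounded $e_k\in E$ with $\langle F\xi_k,e_k\rangle=1$.

Fix $v\in C$ and put $q_k=v+\max\{0,\langle F\xi_k,\xi_k-v\rangle\}e_k$. Then $\langle F\xi_k,q_k-\xi_k\rangle\ge0$, and $q_k\to v$ by (3.3). Pseudomonotonicity gives $\langle Fq_k,q_k-\xi_k\rangle\ge0$. In the limit, $\langle Fv,v-z\rangle\ge0$, and (2.4) applies. ∎

**Theorem 3.1.** *Assume (C1)–(C5). Let $\{x_n\}$ be generated by Algorithm 3.1, with $g_n\in C$ for all large $n$. Then $x_n\to\Pi_\Xi u$ strongly if and only if $\{x_n\}$ is bounded.*

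*Proof.* Necessity is clear. For sufficiency, suppose that $\{x_n\}$ is bounded, and consider only large $n$. Put $a_n=D(\hat u,x_n)$ and $L=\limsup_na_n$. By (2.1), it suffices to show that $L=0$.

**Claim 1.** We have

$$a_{n+1}\le(1-\alpha_n)(a_n-r_n)+\alpha_nb_n, \tag{3.5}$$

where

$$\begin{aligned}
r_n&=D(g_n,x_n)+D(w_n,g_n)+\beta_nD(v_n,w_n)\\
&\quad+(1-\beta_n)[D(z_n,w_n)+D(v_n,S_nz_n)]+D(x_{n+1},v_n),\\
b_n&=D(\hat u,u)-D(x_{n+1},u)+\tfrac{\epsilon_n}{\alpha_n}d_n\|g_n-\hat u\|.
\end{aligned}$$

Indeed, the first line below follows from (2.2) and Step 1. The others follow from Lemma 2.1, with (3.1) used in the third:

$$\begin{aligned}
D(\hat u,g_n)&\le a_n-D(g_n,x_n)+\epsilon_nd_n\|g_n-\hat u\|,\\
D(\hat u,w_n)&\le D(\hat u,g_n)-D(w_n,g_n),\\
D(\hat u,S_nz_n)&\le D(\hat u,z_n)\le D(\hat u,w_n)-D(z_n,w_n),\\
D(\hat u,v_n)&\le\beta_n[D(\hat u,w_n)-D(v_n,w_n)]+(1-\beta_n)[D(\hat u,S_nz_n)-D(v_n,S_nz_n)],\\
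a_{n+1}&\le\alpha_n[D(\hat u,u)-D(x_{n+1},u)]+(1-\alpha_n)[D(\hat u,v_n)-D(x_{n+1},v_n)].
\end{aligned}$$

Successive substitution gives (3.5).

Since $\{x_n\}$ is bounded, so are $\{d_n\}$, $\{g_n\}$ and $\{b_n\}$. Choose $n_k$ by Lemma 2.2. Restricting $k$ to an infinite set, we may assume that $x_{n_k}\rightharpoonup x^*\in C$.

**Claim 2.** We have $a_{n_k}\to L$. For each fixed $i\ge0$, the points $x_n,g_n,w_n,z_n,S_nz_n,x_{n+1}$ with $n=n_k-i$ differ from $x_{n_k}$ by $o(1)$ in norm.

By (3.5),

$$a_{n+1}+(1-\alpha_n)r_n\le a_n+o(1).$$

If $m_k\to\infty$ and $a_{m_k+1}\to L$, this forces $a_{m_k}\to L$ and $r_{m_k}\to0$, because $\limsup_ka_{m_k}\le L$. Apply this successively with $m_k=n_k,\ n_k-1,\dots,n_k-i$. As $\beta_n$ stays away from $0$ and $1$, each Bregman distance in $r_n$ tends to zero along these indices. The claim follows from (2.1).

**Claim 3.** We have $x^*\in\Xi$.

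Fix $j\in\{1,\dots,N\}$, and choose $m_k\in\{n_k-N+1,\dots,n_k\}$ with $S_{m_k}=S_j$. By Claim 2, $z_{m_k}\rightharpoonup x^*$ and $z_{m_k}-S_jz_{m_k}\to0$. Hence $S_jx^*=x^*$.

Next, apply Lemma 3.1(ii) to $G$, with $\xi_k=g_{n_k}$, $\xi_k'=w_{n_k}$ and $v=\hat u$. Together with (3.1), it gives $(I-S)\mathcal Tg_{n_k}\to0$. Since $\mathcal Tg_{n_k}\rightharpoonup\mathcal Tx^*$, (C1) yields $\mathcal Tx^*\in\mathrm{Fix}(S)$.

Finally, apply Lemma 3.1(ii) to $F$, with $\xi_k=w_{n_k}$ and $\xi_k'=z_{n_k}$. Lemma 3.2 then gives $x^*\in\mathrm{VI}(C,F)$.

**Claim 4.** We have $L=0$.

By (3.5) and the choice of $n_k$,

$$a_{n_k}\le\frac{a_{n_k}-a_{n_k+1}}{\alpha_{n_k}}+b_{n_k}\le\frac1k+b_{n_k}.$$

Claim 2 gives $x_{n_k+1}\rightharpoonup x^*$ and $x_{n_k}-x_{n_k-1}\to0$, so $d_{n_k}\to0$. By weak lower semicontinuity,

$$L\le\limsup_kb_{n_k}\le D(\hat u,u)-D(x^*,u)\le0,$$

since $\hat u$ minimizes $D(\cdot,u)$ on $\Xi$. ∎

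**Remark 3.1.** The following further hypotheses of [4] were not used:

- uniform continuity of the $S_i$;
- pseudomonotonicity of $G$, and weak sequential lower semicontinuity of $\|G(\cdot)\|$ on $C$;
- the inclusion $\mathcal T\,\mathrm{VI}(C,G)\subset\mathrm{Fix}(S)$;
- the conditions $\liminf_n\gamma_n(1-\gamma_n)>0$, $\epsilon_n\le\epsilon$ and $\epsilon_nd_n\le\ell_n$, for a constant $\epsilon>0$ and a positive null sequence $\{\ell_n\}$.

The proof also works with $\epsilon_nd_n=o(\alpha_n)$ in place of $\sup_n\epsilon_n/\alpha_n<\infty$, since the last term of $b_n$ then tends to zero. This is the variant in [4, Remark 3.1]. Taking $F=0$ gives [4, Corollary 3.1]. Both conclusions assume that $g_n\in C$ for large $n$.

A rescaling of Claim 2 shows that boundedness is automatic.

**Corollary 3.1.** *Assume (C1)–(C5). Every sequence generated by Algorithm 3.1 with $g_n\in C$ for all large $n$ converges strongly to $\Pi_\Xi u$.*

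*Proof.* The derivation of (3.5) did not use boundedness. Suppose that $\{a_n\}$ is unbounded, and choose $n_k\to\infty$ with

$$a_{n_k+1}=\max_{j\le n_k+1}a_j=:R_k^p\to\infty.$$

By (2.1), $\|x_j\|=O(R_k)$ uniformly for $j\le n_k+1$. For $n\in\{n_k-1,n_k\}$, it follows that $d_n=O(R_k^{p-1})$ and $\|g_n\|=O(R_k)$. Thus (3.5) gives

$$a_{n+1}+(1-\alpha_n)r_n\le a_n+o(R_k^p).$$

Taking $n=n_k$ shows that $a_{n_k}/R_k^p\to1$. Taking $n=n_k-1$ then shows that $r_{n_k-1}=o(R_k^p)$, so $\|x_{n_k}-x_{n_k-1}\|=o(R_k)$.

Since $J(Rx)=R^{p-1}Jx$ for $R>0$, uniform continuity of $J$ on bounded sets yields $d_{n_k}=o(R_k^{p-1})$. But $a_{n_k}\le a_{n_k+1}$ and (3.5) imply

$$a_{n_k}\le b_{n_k}\le D(\hat u,u)+o(R_k^p),$$

a contradiction. So $\{x_n\}$ is bounded, and Theorem 3.1 applies. ∎

## 4. Examples

Both examples take $E=H$, $p=2$, $\mathcal T=I$, $N=1$, $S_1=I$, $l=\frac12$ and $\beta_n=\gamma_n=\frac12$. They satisfy every hypothesis of Theorem 3.1 and every further hypothesis in Remark 3.1, except for the assumption under discussion.

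**Example 4.1** (Assumption (a) cannot be dropped). Let $E=\mathbb R$, $C=[-1,0]$, $F=0$ and $u=1$. Put $G=0$ on $(-\infty,0]$, $G=2$ on $[1,\infty)$, and

$$G(g)=g+g^2,\qquad G(g/2)=g^2\qquad\text{for }g\in\{1,4^{-1},4^{-2},\dots\}.$$

Interpolate linearly between these nodes. Then $G$ is Lipschitz, and $0<G(x)\le2x$ for $x>0$. Hence $G$ is pseudomonotone on $\mathbb R$, and $S=I-G$ is $0$-demimetric with $\mathrm{Fix}(S)=(-\infty,0]$. Also $\Xi=C$ and $\hat u=0$.

Take $\mu=4$, $\lambda=\frac18$, $\epsilon=1$, $\alpha_n=\ell_n=1/(n+3)$ and $x_0=x_1=-1$. Every $\epsilon_n\in[0,\alpha_n]$ is admissible, and

$$x_{n+1}=\min\{0,\ \alpha_n+(1-\alpha_n)w_n\}.$$

While $x_n<0$, choose $\epsilon_n=0$. Then $w_n=x_n$, so the iterates reach $0$ in finitely many steps.

When $x_n=0>x_{n-1}$, choose $\epsilon_n\le\alpha_n$ so that $g_n=\epsilon_n|x_{n-1}|/2$ equals $g=4^{-k}$ for some $k\ge1$. Then $y=0$, and (3.2) rejects $\sigma=1$ and accepts $\sigma=\frac12$. Consequently

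$$K_G(g)=\{v\in C:\ g^2(v-g)+g^2\le0\}=[-1,g-1].$$

So $w_n=g-1\le-\frac34$ and $x_{n+1}\le-\frac5{16}$. This cycle repeats forever. The sequence is well defined and bounded, but it diverges.

**Example 4.2** (Neither half of (b) can be dropped). Let $Y$ be the complex space $L^2([-1,1],(1-|\omega|)\,d\omega)$, regarded as a real Hilbert space. Let $B$ and $U_s$ be multiplication by $i\omega$ and $\exp(-is\omega)$, respectively, and put $\eta_s=U_s1$. The operator $B$ is skew-adjoint and injective, with $\|B\|\le1$. The unit vectors $\eta_s$ tend weakly to zero as $s\to\infty$, and

$$\langle\eta_r,\eta_s\rangle=\frac{2(1-\cos(r-s))}{(r-s)^2}\ge0\qquad(r\ne s).$$

This inner product is at least $\frac12$ when $|r-s|\le2$.

*The operator.* With $\kappa=1/500$, define

$$\varphi(x)=\inf_{s\ge0}\Big\{\tfrac\kappa3\exp(-s)+\max\{0,\kappa-\langle x,\eta_s\rangle\}\Big\}.$$

The expression in braces is positive and continuous in $s$, and tends to $\kappa$. Hence $0<\varphi\le\kappa$. Also $\varphi$ is $1$-Lipschitz. Let $E=Y\times\mathbb R$, $C=\{\|x\|\le2\}\times\{0\}$, and

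$$F(x,t)=(\varphi(x)Bx,\ \psi(x)),\qquad\psi(x)=\max\{1-\|\varphi(x)Bx\|^2,\tfrac12\}^{1/2}.$$

Then $F$ is continuous on $E$. On $C$ it is Lipschitz and has norm one. It is pseudomonotone on $C$ because $\langle Bx,y-x\rangle=\langle By,y-x\rangle$. With $S=I$, we have $\Xi=\mathrm{VI}(C,F)=\{0\}$.

*One iteration.* Identify $C$ with a ball in $Y$. Take $\mu=12$, $\lambda=\frac1{16}$, $\epsilon_n=0$ and $x_0=x_1=u=\eta_0$, so that $w_n=g_n=x_n$.

Suppose that $x=x_n$ satisfies $0<\|x\|\le1$. Then $y=x-\lambda\varphi(x)Bx$, and $\sigma=1$ is accepted because $x\mapsto\varphi(x)Bx$ is $3$-Lipschitz on $C$. The half-space defining $K_F(x)$ contains $0$, so the projection of $x$ onto it has norm at most one and equals $z_n$. Thus $\|x_{n+1}\|\le1$ and

$$v_n=x-\theta_nBy,\qquad\theta_n=\frac{\lambda\varphi(x)^2\|Bx\|^2}{8\varphi(y)\|By\|^2}.$$

Since $\|Bx\|^2\le\|By\|^2\le2\|Bx\|^2$ and $|\varphi(y)-\varphi(x)|\le\lambda\varphi(x)$, we obtain

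$$\frac{\varphi(x_n)}{512}\le\theta_n\le\frac{\varphi(x_n)}{64},\qquad\|v_n-U_{\theta_n}x_n\|\le\tfrac12\theta_n^2+\lambda\theta_n\varphi(x_n)\le\theta_n\varphi(x_n). \tag{4.1}$$

*The parameters.* Put $s_n=\sum_{j<n}\theta_j$ and $I_k=[2^k,2^k+1]$ for $k\ge1$. Recursively choose $\alpha_n=\theta_n$ if $s_n\in\bigcup_kI_k$, and $\alpha_n=2^{-n}\theta_n$ otherwise. We compare $x_n$ with

$$\bar x_1=\eta_0,\qquad\bar x_{n+1}=\alpha_n\eta_0+(1-\alpha_n)U_{\theta_n}\bar x_n.$$

With $\alpha_0=1$, this gives

$$\bar x_n=\sum_{j=1}^n\alpha_{j-1}\prod_{m=j}^{n-1}(1-\alpha_m)\,\eta_{s_n-s_j}.$$

We claim that

$$\langle\bar x_n,\eta_s\rangle\ge\tfrac14\exp(-4)>2\kappa\quad\text{for some }s\ge s_n/2. \tag{4.2}$$

Every term of the sum contributes nonnegatively to this inner product. If $s_n<4$, keep the term $j=1$ and take $s=s_n$. If $2^{k+1}\le s_n<2^{k+2}$ with $k\ge1$, keep the terms with $s_{j-1}\in I_k$ and take $s=s_n-2^k$.

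In either case the retained $\alpha_{j-1}$ sum to at least $\frac12$, and $\langle\eta_{s_n-s_j},\eta_s\rangle\ge\frac12$. In each retained product, the values $s_m$ meet at most two of the intervals. Hence $\sum_m\alpha_m\le3$ there, and the product is at least $\exp(-4)$. This proves (4.2).

*Failure of convergence.* Suppose inductively that $\|x_j-\bar x_j\|\le\kappa$ for $j\le n$. By (4.2), $\|x_j\|\ge\kappa$ and $\varphi(x_j)\le\frac\kappa3\exp(-s_j/2)$ for these $j$. By (4.1),

$$\|x_{n+1}-\bar x_{n+1}\|\le\frac\kappa3\sum_{j\le n}\theta_j\exp(-s_j/2)\le\kappa,$$

where the last step compares the sum with $\int_0^\infty\exp(-s/2)\,ds=2$. Thus $\kappa\le\|x_n\|\le1$ for all $n$.

If $\sum_n\theta_n$ were finite, then $\{x_n\}$ would converge, since $\|x_{n+1}-x_n\|\le4\theta_n$. This contradicts (4.1) and $\varphi>0$. Hence $s_n\to\infty$, which gives $\sum_n\alpha_n=\infty$ and $\alpha_n\le\varphi(x_n)\to0$. The parameters are therefore admissible, yet $x_n\not\to0=\Pi_\Xi u$. So pseudomonotonicity on $C$ alone is insufficient.

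*A second extension.* Keep $F(x,0)$, but redefine $F(x,t)=(Bx,0)$ for $t<0$ and $F(x,t)=(0,1)$ for $t>0$. The iterates are unchanged, and $F$ is now pseudomonotone on $E$.

To check this, let $P=(x,t)$ and $Q=(y,t')$ satisfy $\langle FP,Q-P\rangle\ge0$. If $t>0$ or $t'>0$, then $t'>0$ and $\langle FQ,Q-P\rangle=t'-t\ge0$. Otherwise $m=\langle Bx,y-x\rangle\ge0$, and $\langle FQ,Q-P\rangle$ equals $m$ or $\varphi(y)m+\psi(y)|t|$. So continuity of the restriction $F|_C$ alone is also insufficient.

## 5. Conclusions

Under assumptions (a) and (b), the convergence theorem of [4] follows from the descent inequality (3.5), examined at the indices of Lemma 2.2 and their predecessors. The same inequality makes the boundedness hypothesis unnecessary. The examples show that neither assumption can be omitted.

## References

[1] K. Aoyama, Y. Kimura, F. Kohsaka, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, arXiv:1202.1628.

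[2] D. Butnariu, E. Resmerita, *Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces*, Abstr. Appl. Anal., (2006), Art. ID 84919.

[3] A. Cegielski, *Application of quasi-nonexpansive operators to an iterative method for variational inequality*, SIAM J. Optim., **25**(2015), 2165-2181.

[4] L.C. Ceng, H. ur Rehman, D. Ghosh, J.C. Yao, X. Zhao, *Self-adaptive inertial subgradient-like extragradient method for bilevel split pseudomonotone variational inequality with CFPP constraint in Banach spaces*, Fixed Point Theory, **26**(2025), 57-90.

[5] Y. Censor, A. Gibali, S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59**(2012), 301-323.

[6] G. Chen, M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., **3**(1993), 538-543.

[7] G.Z. Eskandani, R. Lotfikar, M. Raeisi, *Hybrid projection methods for solving pseudo-monotone variational inequalities in Banach spaces*, Fixed Point Theory (as cited in [4]).

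[8] S. Ghadimi, G. Lan, *Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework*, SIAM J. Optim., **22**(2012), 1469-1492.

[9] A. Gibali, S. Reich, R. Zalas, *Outer approximation methods for solving variational inequalities in Hilbert space*, Optimization, **66**(2017), 417-437; arXiv:1702.00812.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73**(1967), 957-961.

[11] Y.R. He, *A new double projection algorithm for variational inequalities*, J. Comput. Appl. Math., **185**(2006), 166-173.

[12] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, **12**(1976), 747-756.

[13] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16**(2008), 899-912.

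[14] S. Saejung, P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75**(2012), 742-750.

[15] F. Schöpfer, T. Schuster, A.K. Louis, *An iterative regularization method for the solution of the split feasibility problem in Banach spaces*, Inverse Problems, **24**(2008), 055008.

[16] M.V. Solodov, B.F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim., **37**(1999), 765-776.

[17] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176**(2018), 399-409.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2), **66**(2002), 240-256.
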